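\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\title{Transportation Distance and Weak Convergence:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the criterion of Ekisheva and Houdr\'e for the convergence of probability measures in transportation distance, the cost being a continuous non-decreasing function of the metric. The direct part uses one explicit coupling, given by a measure-valued quantile function, and one application of Fatou's lemma. Both converse parts follow from a single inequality. Nothing about weak convergence is used beyond its definition, and the space only has to be separable.
\end{abstract}

\section{Introduction}

Throughout, $(M,d)$ is a separable metric space, measures are Borel, and $\nu(f)$ stands for $\int f\,d\nu$. We fix a continuous non-decreasing function $C:[0,\infty)\to[0,\infty)$ with $C(0)=0$, and put $c(x,y)=C(d(x,y))$. A coupling of two probability measures $\nu$ and $\mu$ is a probability measure on $M\times M$ having them as marginals. Their transportation distance is
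\[
T_c(\nu,\mu)=\inf\{\pi(c):\ \pi\text{ is a coupling of $\nu$ and $\mu$}\}.
\]
The choice $C(t)=t^p$, $p\ge1$, gives the $p$th power of the Wasserstein distance $W_p$. Weak convergence, written $\mu_n\Longrightarrow\mu$, means that $\mu_n(f)\to\mu(f)$ for every bounded continuous $f$.

For measures with finite $p$th moments, convergence in $W_p$ amounts to weak convergence together with convergence of these moments. This goes back to Dobrushin \cite{Dob} for $p=1$ and to Mallows \cite{Mal} for $p=2$. Bickel and Freedman \cite{BF} treated all $p\geq 1$ on separable Banach spaces, and a metric space version is in Ambrosio, Gigli and Savar\'e (\cite{AGS}, Proposition 7.1.5). Doubling costs were studied by Rachev (see \cite{Rac}). Ekisheva and Houdr\'e (\cite{EH}, Theorem 2) stated a sufficient condition with no restriction on the growth of $C$, together with converse assertions. Their theorem is the subject of this note.

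The main task in any proof is to obtain good couplings from weak convergence. On the line, one evaluates all the quantile functions at the same uniform variable. On a general space there are three usual substitutes.

The first is the almost sure representation theorem of Skorokhod \cite{Sko}, followed by dominated convergence with varying bounds (Pratt \cite{Pra}). The deduction is very short, but only because the representation theorem supplies the couplings. The standard proof of that theorem (\cite{Bil}, Theorem 6.7) builds partitions into continuity sets at a sequence of scales, applies the portmanteau theorem, and joins the scales on one probability space.

The second is compactness. Villani combines Prokhorov's theorem and a truncation either with duality and Ascoli's theorem (\cite{V1}, Theorem 7.12), or with the stability of optimal couplings (\cite{V2}, Theorem 6.9).

The third is a direct construction. Kroshnin (\cite{Kro}, Theorem 2.8) takes a finite partition of unity, matches as much mass as possible within each small piece, and couples the two remainders separately. This settles bounded costs. He then reaches unbounded ones, under a weak triangle inequality, through optimal couplings, tightness and gluing (\cite{Kro}, Theorem 2.15). For $W_p$, Figalli and Glaudo (\cite{FG}, Section 3.1) use a similar coupling after controlling the tails outside a compact set.

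The argument printed in \cite{EH} takes the two random elements to be independent, and the step leading to inequality (19) there is not valid. Indeed, if $\mu_n=\mu$ is uniform on $\{0,1\}$, the independent coupling costs $C(1)/2$ for every $n$.

We show that independence \emph{conditionally on one uniform variable} does work. Given $\varepsilon>0$, an explicit formula writes every probability measure as $\nu=\int_0^1\nu^u\,du$, where the ``quantile'' $\nu^u$ is a probability measure on a ball of radius $\varepsilon$. The coupling is then
\[
\int_0^1\mu_n^u\otimes\mu^u\,du .
\]
There is only one scale, no mass is left over, and bounded and unbounded costs are treated in the same step. We need no continuity sets, compact sets, tail estimates, optimal couplings or duality theorem. The only outside tools are product measures and the basic convergence theorems of integration.

The ingredients have precedents. Laying out masses as consecutive subintervals of $(0,1)$ is Skorokhod's idea, and Chan (\cite{Cha}, Section 5.5) has recast Skorokhod's construction with partitions of unity on locally compact spaces. Products of localized measures appear in \cite{Kro} and \cite{FG}, and our use of Fatou's lemma is Pratt's. The simplification comes from stopping Skorokhod's construction at its first level and keeping measures, instead of points, as its values. For the converse we use the classical $c$-transform (\cite{V2}, Chapter 5), which gives weak convergence and convergence of moments at once.

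\section{Convergence in Transportation Distance}

Here is the theorem of Ekisheva and Houdr\'e, without their assumption that $M$ is complete. Remarks 1 and 2 explain two necessary corrections to its wording.

\medskip
\noindent
{\bf Theorem 1.} {\it Let $\mu_n$, $n\ge1$, and $\mu$ be probability measures on $M$. Suppose that, for some $a\in M$, the function $w(x)=C(2d(x,a))$ satisfies
\begin{equation}\label{mom}
\mu(w)<\infty,\qquad \mu_n(w)<\infty\quad(n\geq1).
\end{equation}
Consider the conditions
\[
(a)\ \ \mu_n\Longrightarrow\mu,\qquad\qquad (b)\ \ \mu_n(w)\to\mu(w).
\]

{\rm (i)} If $(a)$ and $(b)$ hold, then $T_c(\mu_n,\mu)\to0$.

{\rm (ii)} If $C(t)>0$ for all $t>0$, then $T_c(\mu_n,\mu)\to0$ implies $(a)$.

{\rm (iii)} If $C$ is not identically zero and, for some $\lambda>0$,
\begin{equation}\label{dbl}
C(2t)\le\lambda C(t),\qquad t\ge0,
\end{equation}
then $T_c(\mu_n,\mu)\to0$ if and only if $(a)$ and $(b)$ hold.}

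\medskip
\noindent
{\bf Remark 1.} The non-degeneracy of $C$ in (ii) and (iii) is not stated in \cite{EH}, although the proof there uses it. Both assertions fail for $C\equiv0$ as soon as $M$ has two points. Our proof uses non-degeneracy only through the property
\begin{equation}\label{sep}
\inf\{c(x,y):\ x\in M,\ d(x,y)\ge\delta\}>0\qquad\text{for all } y\in M,\ \delta>0,
\end{equation}
where $\inf\emptyset=\infty$. If \eqref{sep} fails, there are points $x_n$ staying away from some $y$ with $c(x_n,y)\to0$. The point masses at $x_n$ then converge to the point mass at $y$ in $T_c$, but not weakly. So the proof covers every space and cost for which the converse assertions of \cite{EH} are true.

\medskip
\noindent
{\bf Remark 2.} We assume \eqref{mom} at a single point $a$. It is said in passing in \cite{EH} that \eqref{mom} then holds at all points. This is so under \eqref{dbl}, because $C(2d(x,b))\le\lambda w(x)+\lambda w(b)$ by \eqref{tri} below, but not in general. On ${\bf R}$, take $C(t)=e^{t^2/4}-1$ and let $\mu$ have density proportional to $e^{-x^2}/(1+x^2)$. Then $\mu(w)$ is finite only for $a=0$.

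\medskip
\noindent
{\bf Remark 3.} In (i), and in its hypothesis \eqref{mom}, $w$ may be any non-negative continuous function which is bounded on balls and satisfies
\begin{equation}\label{dom}
c(x,y)\le w(x)+w(y),\qquad x,y\in M.
\end{equation}
No other property of $w$ enters the proof.

\medskip
For doubling costs the factor $2$ can be dropped, as in Corollary 1 of \cite{EH}.

\medskip
\noindent
{\bf Corollary 1.} {\it Let $C\not\equiv0$ satisfy \eqref{dbl}, and let $v(x)=C(d(x,a))$ be integrable for $\mu$ and for every $\mu_n$. Then $T_c(\mu_n,\mu)\to0$ if and only if $\mu_n\Longrightarrow\mu$ and $\mu_n(v)\to\mu(v)$.}

\medskip
As Ekisheva and Houdr\'e point out, $(b)$ is no longer necessary when $C$ grows exponentially.

\medskip
\noindent
{\bf Example 1.} On ${\bf R}$, let $C(t)=e^t-1$, $a=0$, $\mu=\delta_0$ and $\mu_n=(1-e^{-2n})\delta_0+e^{-2n}\delta_n$. Then $T_c(\mu_n,\mu)=e^{-2n}(e^n-1)\to0$, whereas $\mu_n(w)\to1$ and $\mu(w)=0$.

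\section{Proofs}

Since $d(x,y)\le2\max\{d(x,z),d(y,z)\}$, and $C$ is non-negative and non-decreasing,
\begin{equation}\label{tri}
c(x,y)\le C(2d(x,z))+C(2d(y,z)),\qquad x,y,z\in M.
\end{equation}
The case $z=a$ is \eqref{dom}.

\begin{proof}[{\bf Proof of Theorem 1 (i).}]
Fix $\varepsilon>0$ and a dense sequence $(z_i)_{i\ge1}$ in $M$. Put
\[
h_0=0,\qquad h_i(x)=\max\{h_{i-1}(x),\,1-d(x,z_i)/\varepsilon\},\qquad \phi_i=h_i-h_{i-1}.
\]
By density, $h_i\uparrow1$ pointwise. So the $\phi_i$ are continuous, non-negative and sum to $1$, and $\phi_i$ vanishes outside the ball $B(z_i,\varepsilon)$.

For a probability measure $\nu$, the numbers $\nu(h_i)$ increase from $0$ to $1$. For $0<u<1$ we may therefore define a probability measure $\nu^u$ by
\[
\nu^u(dx)=\frac{\phi_i(x)\,\nu(dx)}{\nu(\phi_i)}\qquad\text{when}\quad \nu(h_{i-1})<u\le\nu(h_i).
\]
The $i$th interval has length $\nu(\phi_i)$. Hence no zero denominator occurs, and
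\begin{equation}\label{mix}
\int_0^1\nu^u\,du=\sum_{i}\phi_i\,\nu=\nu .
\end{equation}
Thus the countable mixture $\int_0^1\mu_n^u\otimes\mu^u\,du$ is a coupling of $\mu_n$ and $\mu$, and
\[
T_c(\mu_n,\mu)\le\int_0^1c_n(u)\,du,\qquad\text{where}\quad c_n(u)=(\mu_n^u\otimes\mu^u)(c).
\]

All but countably many $u\in(0,1)$ satisfy $\mu(h_{i-1})<u<\mu(h_i)$ for some $i$. Fix such a $u$. By $(a)$, for all large $n$ the same inequalities hold with $\mu_n$ in place of $\mu$. For these $n$, both $\mu_n^u$ and $\mu^u$ are carried by $B(z_i,\varepsilon)$, and
\begin{equation}\label{loc}
c_n(u)\le C(2\varepsilon),\qquad
\mu_n^u(w)=\frac{\mu_n(w\phi_i)}{\mu_n(\phi_i)}\longrightarrow\frac{\mu(w\phi_i)}{\mu(\phi_i)}=\mu^u(w).
\end{equation}
The limit follows from $(a)$, since $\phi_i$ and $w\phi_i$ are bounded and continuous.

By \eqref{dom}, the functions $u\mapsto\mu_n^u(w)+\mu^u(w)-c_n(u)$ are non-negative. Fatou's lemma and \eqref{loc} give the first line below, while \eqref{mix} and $(b)$ give the second:
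\begin{align*}
2\mu(w)-C(2\varepsilon)
&\le\liminf_{n}\int_0^1\big(\mu_n^u(w)+\mu^u(w)-c_n(u)\big)\,du\\
&=2\mu(w)-\limsup_{n}\int_0^1c_n(u)\,du .
\end{align*}
As $\mu(w)$ is finite, $\limsup_nT_c(\mu_n,\mu)\le C(2\varepsilon)$. Now let $\varepsilon\to0$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem 1 (ii) and (iii).}]
Under \eqref{dbl}, if $C$ vanishes at some $t>0$, then it vanishes at every $2^jt$, hence everywhere. So in both parts $C(t)>0$ for $t>0$, and \eqref{sep} holds.

Assume that $T_c(\mu_n,\mu)\to0$. We claim that $\mu_n(f)\to\mu(f)$ whenever $f$ is continuous, integrable for each $\mu_n$, and
\begin{equation}\label{test}
|f(x)|\le A\,c(x,y)+g(y),\qquad x,y\in M,
\end{equation}
for a constant $A\ge0$ and a $\mu$-integrable function $g:M\to[0,\infty)$.

For integers $k>A$, put
\[
f_k(y)=\sup_{x\in M}\{f(x)-k\,c(x,y)\}.
\]
As a supremum of continuous functions, $f_k$ is lower semicontinuous, hence Borel. From \eqref{test} and $c(y,y)=0$ we get $-g\le f\le f_k\le g$. Fix $y$ and $\delta>0$. The expression in braces is at most $g(y)-(k-A)c(x,y)$. By \eqref{sep}, this tends to $-\infty$ as $k\to\infty$, uniformly over the $x$ with $d(x,y)\ge\delta$. Hence, for large $k$,
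\[
f(y)\le f_k(y)\le\sup\{f(x):\ d(x,y)<\delta\}.
\]
Since $f$ is continuous, $f_k\to f$ pointwise, and $\mu(f_k)\to\mu(f)$ by dominated convergence.

Integrating $f(x)\le f_k(y)+k\,c(x,y)$ against a coupling of $\mu_n$ and $\mu$, and taking the infimum over couplings, we obtain
\[
\mu_n(f)\le\mu(f_k)+k\,T_c(\mu_n,\mu).
\]
Letting $n\to\infty$ and then $k\to\infty$ gives $\limsup_n\mu_n(f)\le\mu(f)$. The same holds for $-f$, which proves the claim.

A bounded continuous $f$ satisfies \eqref{test} with $A=0$ and $g$ constant. This proves (ii). Under \eqref{dbl}, inequality \eqref{tri} gives
\begin{equation}\label{wtest}
w(x)\le\lambda\,c(x,a)\le\lambda\,C(2d(x,y))+\lambda\,w(y)\le\lambda^2c(x,y)+\lambda\,w(y).
\end{equation}
So the claim also applies to $f=w$, and $(b)$ holds. Together with (i) and (ii), this proves (iii).
\end{proof}

\begin{proof}[{\bf Proof of Corollary 1.}]
We have $v\le w\le\lambda v$, so \eqref{mom} holds. If $T_c(\mu_n,\mu)\to0$, then $\mu_n\Longrightarrow\mu$ by (iii), and \eqref{wtest} shows that the claim above applies to $f=v$. For the other direction, apply (i) with $\lambda v$ in place of $w$, as Remark 3 allows.
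\end{proof}

\end{document}
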